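\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Age of Information in Heterogeneous Edge Computing Systems:
A $\log\log N$ Threshold for the Worst-Case Fluid Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Index policies for minimizing the \textit{Age-of-Information} (AoI) in
\textit{mobile edge computing} (MEC) are derived from a fluid relaxation and
measured against it. Their guarantees concern a fixed system whose scale tends
to infinity. We determine how accurate the relaxation is at finite scale. We
consider $N$ users and any number of server types, with $r$ servers of each
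type. Every user--type pair has its own arbitrary computing-time distribution,
tasks can be dropped but not paused or migrated, and the objective is the
unweighted average AoI. The worst-case ratio between the optimal AoI and the
fluid bound is $N^{1/(r2^r)}$, up to a factor $O(r^2)$ in each direction. If
$N\to\infty$ and $r/\log_2\log_2N\to c$, this ratio tends to $c/(c-1)$ for
$c>1$ and to infinity for $c\le1$. The upper bounds come from two explicit
policies that need no indexability, mixing or global attractor assumption. The
first is computable in polynomial time from the optimal restart times, and its
exponent is close to the best possible: for every fixed $r$, approximating the
optimal AoI within $N^{1/((r+2)2^r-2)-\epsilon}$ is NP-hard.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In many monitoring applications, a status update is useful only after an edge
server has processed it. Workloads differ from user to user, and a server that
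suits one workload may be slow for another. The scheduler must decide when and
where to process each user's next task so that the \textit{Age-of-Information}
(AoI) stays small.

Chen, Yang, Zhang and Wang \cite{chen} modeled this \textit{Mobile Edge
Computing} (MEC) problem as a \textit{Restless Multi-Arm Bandit} (RMAB). They
relaxed the server capacities to hold on average, which gives a lower bound
that we call the \textit{fluid bound}, and they derived a nested index policy
from the relaxation. Their optimality statement replicates a fixed system $r$
times, lets $r\to\infty$, and assumes a global attractor. It does not say how
large $r$ must be.

The answer is not obvious, because a task must hold its server without
interruption. The relaxation charges a long task only for its share of server
time. In the real system, that task also keeps many short tasks waiting.
Heterogeneity can therefore make the fluid bound unattainable by any policy.

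\begin{question}
How many servers of each type are needed before the fluid bound can be
approached, however heterogeneous the users and servers are?
\end{question}

An edge site may have only a few servers of each type. For such systems a limit
theorem gives no guarantee at all.

\begin{question}
What can an efficiently computable policy guarantee when the scale is small?
\end{question}

\subsection{Solution Approach}
We study $N$ users with $r$ servers of each type. Computing times have
arbitrary distributions, tasks may be dropped but not paused or migrated, and
all users have equal weight. Let $\Gamma(N,r)$ be the worst-case ratio between
the optimal AoI and the fluid bound. Our contributions are as follows.

\begin{itemize}
\item \textit{The Exact Exponent:} $\Gamma(N,r)$ equals $N^{1/(r2^r)}$ up to a
factor $O(r^2)$ in each direction (Theorem~\ref{th:exp}). For $r=1,2,3$ its
order is $N^{1/2}$, $N^{1/8}$ and $N^{1/24}$. A simple random access rule
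attains the upper bound.

\item \textit{The Threshold:} If $r/\log_2\log_2N\to c$, then
$\Gamma(N,r)\to c/(c-1)$ for $c>1$, and $\Gamma(N,r)\to\infty$ for $c\le 1$
(Theorem~\ref{th:thr}). In the worst case, heterogeneity thus costs about
$\log_2\log_2N$ servers of each type. As $N\to\infty$, the fluid bound is
uniformly attainable if and only if $r/\log\log N\to\infty$.

\item \textit{Computational Hardness:} For fixed $r$, no polynomial-time
algorithm approximates the optimal AoI within
$N^{1/((r+2)2^r-2)-\epsilon}$ unless $\mathrm P=\mathrm{NP}$
(Theorem~\ref{th:hard}). So no efficiently computable relaxation can improve
the exponent by more than a factor $1+2/r$.
\end{itemize}

Our policies are not the nested index policy, and we make no claim about its
asymptotic optimality. Our lower bounds apply to all policies.

\section{Related Work}

\subsection{Age-of-Information}
For unit-time transmissions on one channel, randomized scheduling is within a
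constant factor of a relaxation bound \cite{kadota}. Recent work on unequal or
random service times treats one server \cite{saurav,mukherjee} or one source
\cite{li}. The closest classical problem is data broadcast. The square-root
rule that we use to set access rates is from \cite{ammar}, and \cite{ksy} gives
an approximation scheme for unit lengths. Kenyon and Schabanel \cite{ks}
studied unequal lengths. They recognized that the square-root bound misses the
blocking caused by long messages, proved strong NP-hardness, and gave
constant-factor algorithms for one channel. We quantify this blocking for every
number of servers. We also show that constant factors are out of reach when
computing times depend on both the user and the server.

\subsection{Restless Multi-Arm Bandit}
The relaxation is Whittle's \cite{whittle}. Index policies approach it under a
global attractor assumption \cite{weber,verloop}. For AoI with unit-time
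service, this has been shown under a recurrence assumption \cite{maatouk} and
for two classes of users \cite{kriouile}. Other policies avoid the attractor
assumption \cite{ftva,unichain,goldsztajn}, even when all arms differ
\cite{zhang}. These last results concern finite state spaces, and their error
bounds, where given, depend on how fast the arms mix or synchronize. Those
times are unbounded over MEC systems, and our lower bounds show that the
dependence on the instance cannot be removed. Our second policy borrows from
\cite{ftva} the idea of following independent virtual copies of the arms.

\subsection{Mobile Edge Computing}
The partial index \cite{zou} handles heterogeneous channels. The nested index
\cite{chen,yang} extends it to tasks that last several slots. These works give
asymptotic guarantees for a fixed replicated system. We know of no earlier
bound for this problem that is uniform over all users, server types and
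computing-time distributions.

\section{System Model}

\subsection{System Overview}
There are $N$ users and $M$ server types, with $r$ identical servers of each
type. We call $r$ the \textit{scale}. Users need not be replicated. Time slots
are $t=0,1,\dots$.

\subsubsection{Offloading Decision}
A user can generate a task in any slot and start it on a free server. Each user
and each server has at most one running task. A task stays on its server until
it completes or is dropped, and a dropped task is lost.

\subsubsection{Computing Times}
A task of user $n$ on type $m$ needs $S_{nm}\in\{1,2,\dots,\infty\}$ slots,
independently of other tasks. The scheduler knows the distribution but not the
realization. Every user has some type with $\Prob(S_{nm}<\infty)>0$, and the
distributions are otherwise arbitrary. They include the shifted geometric times
of \cite{chen}. That paper also lets a running task change servers, which we do
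not. For $M=1$ this makes no difference.

\subsection{Problem Formulation}
The age of user $n$ starts at $\Delta_n(0)=1$. If a task that it started in
slot $s$ completes in slot $t$, then $\Delta_n(t+1)=t+1-s$. Otherwise
$\Delta_n(t+1)=\Delta_n(t)+1$. The cost of a causal, possibly randomized,
policy is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\E[\Delta_n(t)],
\]
and $J^*$ is its infimum. We omit the factor $1/N$, which cancels in all
ratios.

\subsection{The Fluid Bound}
As in \cite{chen}, each user is a two-layer Markov decision process. The state
of an idle user is its age. The state of a busy user also records the server
type and the elapsed time. The actions are to idle, to continue, or to start a
new task on some type.

\begin{definition}[Fluid Bound]
A \emph{fluid solution} gives each user $n$ a randomized stationary policy and
an invariant distribution for it. Let $A_n$ be the resulting mean age, and let
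$y_{nm}$ be the probability of occupying type $m$. We require $A_n<\infty$ and
$\sum_ny_{nm}\le r$ for all $m$. The \emph{fluid bound} $V^*$ is the infimum of
$A=\sum_nA_n$.
\end{definition}

This is the usual linear program in state--action frequencies, and
$V^*\le J^*$. Indeed, under a policy of finite cost, the time-averaged
state--action distributions are tight, since only finitely many states have a
given age. Any limit point is a fluid solution, and Fatou's lemma bounds its
cost.

\begin{definition}[Worst-Case Fluid Gap]
$\Gamma(N,r)$ is the supremum of $J^*/V^*$ over all systems of scale $r$ with
at most $N$ users, any number of types, and any computing-time distributions.
\end{definition}

Below, $C$ denotes an absolute constant whose value may change between
statements.

\section{Scheduling Policies}
In this section, we first give each user a home type. We then present one
policy for small scales and one for large scales. Throughout the section, $N$
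may be any upper bound on the number of users.

\subsection{Home Types and Bursts}
Following \cite{luby}, define the \textit{optimal restart time}
\[
\theta_{nm}=\min_{c\in\{1,2,\dots,\infty\}}
\frac{\E[\min(S_{nm},c)]}{\Prob(S_{nm}\le c)}\ \ge 1,
\]
where the value at $c=\infty$ is the limit. This is the mean time to the first
completion when every task is replaced by a fresh one after the optimal cutoff
$c$.

A \textit{burst} of length $\ell$ reserves one server for $\ell$ slots and runs
this restart rule until a task completes or the time is up. By Markov's
inequality, it fails with probability at most $\theta_{nm}/\ell$. If it
succeeds, the user's age at its end is at most $\ell$.

Given a \textit{home type} $m(n)$ for each user, write
\[
\theta_n=\theta_{n\,m(n)},\qquad
\Theta_m=\Big(\sum_{n:\,m(n)=m}\sqrt{\theta_n}\Big)^2 .
\]

\begin{lemma}\label{le:home}
For every fluid solution there are home types with $\theta_n\le4A_n$ for all
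$n$ and $\sum_m\Theta_m\le8rA$.
\end{lemma}
The proof is in Appendix~\ref{ap:home}.

\subsection{Squared Backoff Policy}
Each type serves its home users only. Fix a type $m$. Let $\ell_n$ be the least
power of two that is at least $2\max(\theta_n,\Theta_m/N^2)$, and set
\[
\Lambda=\Big(\sum_{n:\,m(n)=m}\sqrt{\ell_n}\Big)^2,\qquad
a_n=\sqrt{\ell_n/\Lambda},\qquad
g=16N^{1/(r2^r)},\qquad G_j=g^{2^j},\qquad b_j=G_j^{-j}.
\]

\begin{algorithm}[h]
\caption{Squared Backoff Policy for One Type}\label{al:back}
\begin{algorithmic}[1]
\STATE List the home users in a fixed order of nonincreasing $\ell_n$;
\FOR{each slot $t$, and each user $n$ in this order such that $\ell_n$ divides $t$}
\STATE Let $j$ be the number of servers of this type now reserved by bursts;
\STATE If $a_n\le b_j$, start a burst of length $\ell_n$ with probability $a_n/G_j$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The backoff factor $G_j$ is squared whenever one more server is taken. As a
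result, $j$ servers are taken with probability at most $g/G_j$. Users then wait
$G_j$ times longer, so each value of $j$ contributes the same factor $g$ to the
age. The test $a_n\le b_j$ keeps long bursts off the last free servers.

\begin{proposition}\label{pr:back}
For any home types with finite $\theta_n$, Algorithm~\ref{al:back} is feasible
and
\[
J\le Cr\,N^{1/(r2^r)}\sum_m\Theta_m .
\]
\end{proposition}
The proof is in Appendix~\ref{ap:back}.

This policy does not need a fluid solution. Minimizing $\sum_m\Theta_m$ is load
balancing on unrelated machines in the squared Euclidean norm, with job sizes
$\sqrt{\theta_{nm}}$. The greedy rule, which places each job where the
objective grows least, is within a factor $(1+\sqrt2)^2<6$ of optimal
\cite{awerbuch}. By Lemma~\ref{le:home}, it finds home types with
$\sum_m\Theta_m\le48rV^*$, using $O(NM)$ operations on the $\theta_{nm}$.

\subsection{Slowed Tracking Policy}
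For $N\ge2$, put
\begin{equation}\label{eq:rho}
K=\lfloor\log_2\log_2N\rfloor+1,\qquad
\rho=\frac{r-K-\sqrt{8r\ln r}}{r},
\end{equation}
and suppose that $\rho>0$. In particular $r\ge2$. Fix a fluid solution and the
home types of Lemma~\ref{le:home}. We set aside $K$ servers of each type to
protect every user from long starvation.

\begin{lemma}\label{le:res}
With $K$ servers of each type, every user $n$ can be given a burst of length
$\ell_n=\lceil r\theta_n\rceil$ exactly every $\Pi_n$ slots, where
$\Pi_n\ge64r^3A_n$ and $\sum_n\Pi_n\le384r^3A$.
\end{lemma}

A \textit{phase} of a user is the interval between two of its consecutive
bursts. During a phase, the user imitates its fluid behavior on the other $r-K$
servers of each type. The imitation runs on a slower clock, which lowers the
mean load to $\rho r$.

\begin{algorithm}[h]
\caption{Slowed Tracking Policy for One Phase of User $n$}\label{al:track}
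\begin{algorithmic}[1]
\STATE Start an independent virtual copy of the user from its invariant
distribution, under its fluid policy;
\STATE Mark each real slot as a \emph{tick} independently with probability
$\rho$, and number the ticks of the phase $0,1,\dots$;
\STATE A virtual task that starts in virtual slot $v\ge0$ and runs for $d$
slots becomes a \emph{request} for the same type, occupying $d$ consecutive
real slots from tick $v$;
\STATE Admit the request if, in its first slot, fewer than $r-K$ requests of
other users (admitted or not) occupy that type;
\STATE Run an admitted request as a real task and give its outcome to the copy;
simulate a rejected request;
\STATE At the end of the phase, drop any unfinished request.
\end{algorithmic}
\end{algorithm}

The duration $d$ need not be known in advance. During a request, the copy
advances one step per real slot, and afterwards it waits for the ticks to catch
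up.

\begin{proposition}\label{pr:track}
If $\rho>0$, the bursts of Lemma~\ref{le:res} together with
Algorithm~\ref{al:track} form a feasible policy with $J\le(1+C/r)A/\rho$.
\end{proposition}
Lemma~\ref{le:res} and Proposition~\ref{pr:track} are proved in
Appendix~\ref{ap:track}. This policy takes a fluid solution as its input, and
we do not bound the time needed to compute one.

\section{The Fluid Gap and Hardness}

\subsection{Ladders}
All our lower bounds use the following users.

\begin{definition}[Ladder]
Let $h\ge2$ be an integer and $H_i=h^{2^i}$. Class $i\ge0$ of a ladder has
$n_i=rH_i^{\,i}$ users. They complete tasks on one common type only, with the
deterministic computing time $\tau_i=\Lambda H_i^{-2i}$. Here $\Lambda$ is any
integer for which the times in use are integers. Put $F=r\Lambda h/4$.
\end{definition}

Every class has $n_i^2\tau_i=r^2\Lambda$, so the classes matter equally in the
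fluid bound. However, class $i$ is too numerous to wait until a task of class
$i-1$ ends. A schedule of moderate cost must therefore nest the tasks inside
one another, using one server per class.

\begin{lemma}\label{le:lad}
Fix a sample path on $[0,T)$ with $T\ge\Lambda h$, and let $i_0\in\{0,1\}$.
Suppose that each of the classes $i_0,\dots,k$ has total age at most $FT$ on
$[0,T)$. If $i_0=1$, also fix a family $\mathcal I$ of disjoint intervals of
length $\Lambda$ covering at least a fraction $1/h$ of $[0,T)$.

Then there are disjoint class-$k$ tasks, covering at least a fraction
$h/H_{k+1}$ of $[0,T)$, throughout which tasks of all the classes
$i_0,\dots,k$ are running. If $i_0=1$, they lie inside members of $\mathcal I$.
\end{lemma}

\begin{proposition}\label{pr:low}
There are systems with one server type, deterministic computing times, and
class sizes divisible by $r$, that have the following properties.
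\begin{enumerate}
\item[(a)] For $r\ge1$ and $h\ge2$: at most $2rh^{r2^r}$ users, and
$J^*/V^*\ge h/(16r^2)$.
\item[(b)] For $r\ge2$ and $1\le k\le r$: at most $r^3+2r(2r^6)^{k2^k}$ users,
and $J^*/V^*\ge(1-C/r)\,r/(r-k+1)$.
\end{enumerate}
\end{proposition}
Both proofs are in Appendix~\ref{ap:low}. These systems are $r$-fold replicas
of a system with one server, so they also fit the scaling used in \cite{chen}.

\subsection{The Worst-Case Fluid Gap}

\begin{theorem}\label{th:exp}
For all $N,r\ge1$,
\[
\frac{N^{1/(r2^r)}}{48r^2}\ \le\ \Gamma(N,r)\ \le\ Cr^2N^{1/(r2^r)} .
\]
\end{theorem}

\begin{theorem}\label{th:thr}
For $N\ge2$, whenever the denominator is positive,
\begin{equation}\label{eq:up}
\Gamma(N,r)\le\Big(1+\frac Cr\Big)
\frac{r}{r-\lfloor\log_2\log_2N\rfloor-1-\sqrt{8r\ln r}} .
\end{equation}
If $N\to\infty$ and $r/\log_2\log_2N\to c\in[0,\infty]$, then
\[
\Gamma(N,r)\to
\begin{cases}
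\infty, & c\le1,\\
c/(c-1), & 1<c<\infty,\\
1, & c=\infty .
\end{cases}
\]
\end{theorem}
The proofs are in Appendix~\ref{ap:main}.

In particular, consider any fixed system replicated $r$ times. By
\eqref{eq:up}, its optimal cost is within a factor $1+O(\sqrt{\log r/r})$ of
the fluid bound as $r\to\infty$. No attractor assumption is needed, and the
estimate does not depend on the number of types or on the computing times.

\subsection{Computational Hardness}
For fixed $r$, one might hope that a stronger relaxation removes the polynomial
factor. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:hard}
Fix $r\ge1$ and $\epsilon>0$, and let the number of types be part of the input.
It is NP-hard to approximate $J^*$ within a factor
\[
N^{\frac1{(r+2)2^r-2}-\epsilon}.
\]
This holds even if each user has one deterministic computing time, written in
unary, on one or two types, and never completes a task on the other types.
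\end{theorem}
The proof is in Appendix~\ref{ap:hard}.

For comparison, with greedy home types, the bound of Proposition~\ref{pr:back}
is an efficiently computable number between $J^*$ and $Cr^2N^{1/(r2^r)}J^*$.

\section{Conclusion}
We determined the worst-case accuracy of the fluid bound for unweighted AoI in
MEC systems without task migration. The gap has exponent $1/(r2^r)$ at small
scales. At large scales it corresponds to the loss of about $\log_2\log_2N$
servers of each type. Two explicit policies attain these bounds, although we
have not optimized their constants, which are large. The exact polynomial-time
approximation exponent remains open. It lies between $1/((r+2)2^r-2)$ and
$1/(r2^r)$ unless $\mathrm P=\mathrm{NP}$. Weighted ages and migration between
types are also left open.

\appendices

\section{Proof of Lemma~\ref{le:home}}\label{ap:home}
Consider the stationary chain of user $n$. Let $\phi$ be the probability that
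it starts a type-$m$ task in a given slot. While that task runs, the policy
learns only that it has not completed. The policy therefore acts as a random
cutoff $c$ that is independent of $S_{nm}$. By stationarity,
$y_{nm}=\phi\,\E[\min(S_{nm},c)]$, and the rate of completions on type $m$ is
$\phi\,\Prob(S_{nm}\le c,\,S_{nm}<\infty)\le y_{nm}/\theta_{nm}$.

Let $f$ be the user's total completion rate. An age of at most $i$ requires a
completion in the previous $i$ slots, so
$A_n\ge\sum_{i\ge0}(1-if)^+\ge1/(2f)$. Hence
\[
\sum_m\frac{y_{nm}}{\theta_{nm}}\ge\frac1{2A_n}.
\]
Since $\sum_my_{nm}\le1$, the types with $\theta_{nm}>4A_n$ contribute at most
$1/(4A_n)$ to this sum. So there is a probability vector $(x_{nm})_m$,
supported on the types with $\theta_{nm}\le4A_n$, such that
$x_{nm}\le4A_ny_{nm}/\theta_{nm}$. It satisfies
$\sum_nx_{nm}\theta_{nm}/A_n\le4r$ for each $m$.

Draw the home types independently from these vectors. By the Cauchy--Schwarz
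inequality,
\[
\E[\Theta_m]\le\Big(\sum_nx_{nm}\sqrt{\theta_{nm}}\Big)^2+\sum_nx_{nm}\theta_{nm}
\le(4r+4)\sum_nx_{nm}A_n .
\]
Summing over $m$ gives $\E[\sum_m\Theta_m]\le8rA$, so some outcome has the
required properties. \qed

\section{Proof of Proposition~\ref{pr:back}}\label{ap:back}
Fix a type $m$. We have $\sum_na_n=1$ and $\ell_n=\Lambda a_n^2$, and each
burst succeeds with probability at least $1/2$. From
$\sqrt{\ell_n}\le2(\sqrt{\theta_n}+\sqrt{\Theta_m}/N)$ we get
$\Lambda\le16\Theta_m$. Thus $a_n^2\ge1/(8N^2)$, whereas $b_r\le1/(256N)$. No
burst starts when $r$ servers are reserved, so the policy is feasible.

For a power of two $x$, an \emph{$x$-window} is an interval $[ix,(i+1)x)$ with
$i$ an integer. A user is \emph{active} while it holds a burst. When user $n$
is considered, all bursts of later users in the list have ended. Each earlier
user is either active or inactive throughout the coming $\ell_n$-window. So the
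number $j$ seen by user $n$ is the number of earlier users active in that
window.

\textit{Step 1: Congestion is rare.}
Let $\pi_j$ be the probability that at least $j$ users are active in a given
slot. The $(j+1)$-th active user in the list saw exactly $j$ active users and
then won an independent coin toss. Hence
$\pi_{j+1}\le\sum_n\pi_ja_n/G_j=\pi_j/G_j$. Since $\pi_0=1$ and
$G_{j+1}=G_j^2$,
\begin{equation}\label{eq:pi}
\pi_j\le g/G_j .
\end{equation}

\textit{Step 2: A doubling inequality.}
Fix a user $n$, and let $j_n\le r-1$ be the largest $j$ with $a_n\le b_j$. For
a power of two $x\ge\ell_n$, let $Q(x)$ be the probability that a given
$x$-window contains no successful burst of user $n$.

Take a $2x$-window, and let $B_x$ be the number of users with burst length at
least $2x$ that are active in it. Given $B_x=j$, the remaining users behave
independently and identically in its two halves. Let $q_j$ be the conditional
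probability that a given half contains no successful burst of user $n$. Then
\[
Q(x)=\E[q_{B_x}],\qquad Q(2x)=\E[q_{B_x}^2].
\]

Call $j$ \emph{good for $x$} if $j\le j_n$ and $x\ge12\Lambda G_ja_n$. We claim
that $q_j\le1/4$ in this case. Condition on $B_x=j$. In a given
$\ell_n$-window, user $n$ sees more than $j$ active users with probability at
most $\sum_{n'}a_{n'}/G_j\le1/16$. By Markov's inequality, with probability at
least $7/8$ it sees exactly $j$ in at least half of its $x/\ell_n$
opportunities. Given the activity of the earlier users, each such opportunity
independently yields a successful burst with probability at least
$a_n/(2G_j)$. Therefore
\[
q_j\le\frac18+\exp\Big(-\frac{x}{4\Lambda G_ja_n}\Big)
\le\frac18+e^{-3}\le\frac14 .
\]
Writing $\beta(x)=\Prob(B_x\text{ is not good for }x)$, we obtain
\begin{equation}\label{eq:dbl}
Q(2x)\le Q(x)/4+\beta(x).
\end{equation}

\textit{Step 3: Summing over window lengths.}
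Suppose that $B_x>j_n$. Then some user with burst length at least $2x$ started
after seeing exactly $j_n$ active users, which requires
$2x\le\Lambda b_{j_n}^2$. Thus
\[
\beta(x)\le\sum_{j\le j_n}\pi_j\mathbf 1\{x<12\Lambda G_ja_n\}
+\pi_{j_n+1}\mathbf 1\{2x\le\Lambda b_{j_n}^2\}.
\]
All sums over $x$ below run over the powers of two with $x\ge\ell_n$. Use
\eqref{eq:pi}, the identity $b_j^2/G_{j+1}=b_{j+1}$, and $b_{j_n+1}<a_n$. This
gives
\[
\sum_xx\beta(x)\le24rg\Lambda a_n+g\Lambda b_{j_n+1}\le25rg\Lambda a_n .
\]
By \eqref{eq:dbl}, each partial sum $Z$ of $\sum_xxQ(x)$ satisfies
$Z\le\ell_n+Z/2+50rg\Lambda a_n$. Hence
$\sum_xxQ(x)\le2\ell_n+100rg\Lambda a_n$.

If the last complete $x$-window before time $t$ contains a successful burst,
then $\Delta_n(t)\le2x$. The same bound holds if no $x$-window is complete yet.
So $\Prob(\Delta_n(t)>2x)\le Q(x)$, and
\[
\E[\Delta_n(t)]\le2\ell_n+\sum_x2xQ(x)
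\le6\ell_n+200rg\Lambda a_n\le201rg\Lambda a_n .
\]
Sum over the home users, use $\Lambda\le16\Theta_m$, and then sum over the
types. \qed

\section{Proofs of Lemma~\ref{le:res} and Proposition~\ref{pr:track}}\label{ap:track}

\subsection{Proof of Lemma~\ref{le:res}}
Fix a type $m$, and put $\Lambda_m=2r\Theta_m$ and
$a_n=\max(\sqrt{\theta_n/\Theta_m},\,1/N)$ for its home users. Then $a_n\le1$,
$\sum_na_n\le2$ and $\ell_n\le\Lambda_ma_n^2$. Let $\Pi_n$ be the least power
of two that is at least $8\Lambda_ma_n+64r^3A_n$. Summing over all users and
using Lemma~\ref{le:home} and $r\ge2$,
\[
\sum_n\Pi_n\le32\sum_m\Lambda_m+128r^3A\le512r^2A+128r^3A\le384r^3A .
\]

Put user $n$ in group $k$, where $k\ge1$ is the least integer with
$a_n>2^{-2^k}$. Since $2^{2^K}>N$, each type has at most $K$ groups, and we
give one server to each. Any two users $n,n'$ of a group satisfy
$a_{n'}^2\le4a_n$, and hence $\ell_{n'}\le\Pi_n/2$. In addition,
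$\sum_n\ell_n/\Pi_n\le\sum_na_n/8\le1/4$ within a type.

For one group, divide time into frames of length $L$, the least period in the
group. Insert the users in nondecreasing order of period, filling each frame
from the left. When user $n$ is inserted, all earlier periods divide $\Pi_n$,
so the filled lengths repeat every $\Pi_n/L$ frames. Their average is at most
$L/4$. Choose a residue class of frames filled to at most $L/4$, and append the
burst of user $n$ to each of these frames. It fits because $\ell_n\le L/2$.
\qed

\subsection{Proof of Proposition~\ref{pr:track}}
\textit{Step 1: Feasibility and independence.}
Tick $v+d$ is at least $d$ slots after tick $v$, so the requests of one user do
not overlap. They also avoid its bursts. Among the admitted requests occupying
a type in a given slot, consider one that started last. All the others occupied
that type in its first slot, so there are at most $r-K$ in total. The policy is
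therefore feasible.

Admission is decided before anything is known about the computing time of the
request. That time has the same law whether it is real or simulated. We may
therefore sample all these times in advance. The virtual copies, the ticks and
the outcomes of the bursts are then mutually independent, and the requests do
not depend on admissions.

\textit{Step 2: Rejections are rare.}
Let $u_d$ be the probability that the stationary copy of user $n$ starts, in a
given virtual slot, a type-$m$ task that runs for more than $d$ slots. Then
$\sum_{d\ge0}u_d=y_{nm}$. A request occupying real slot $t$ began at a tick
$t-d$ for some $d\ge0$ and runs for more than $d$ slots. Since the ticks are
independent of the copy, user $n$ has such a request with probability at most
$\rho\sum_du_d=\rho y_{nm}$.

The number of other users' requests on type $m$ in a given slot is thus a sum
of independent indicators with mean at most $\mu=\rho r$. Let
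$z=\sqrt{8r\ln r}$, so that $\mu+z=r-K$. By the Chernoff bound, this sum
reaches $r-K$ with probability at most
\[
\exp\Big(-\frac{z^2}{2(\mu+z)}\Big)\le r^{-4}.
\]
Hence, given all the randomness of user $n$, each of its requests is rejected
with probability at most $r^{-4}$.

\textit{Step 3: The slowed age.}
Fix a user and a phase, and write $\ell=\ell_n$ and $\Pi=\Pi_n$. For the
analysis only, extend the stationary copy and the ticks to the whole time axis.

For a real time $t$, let $v$ be the number of the first tick at or after $t$,
and let $\delta$ be the age of the copy in virtual slot $v$. Given the ticks,
$\delta$ has the stationary law. So $\delta$ is independent of the ticks and
has mean $A_n$. Let $D$ be the distance from $t$ back to tick $v-\delta$, which
is the $\delta$-th tick strictly before $t$. The law of $D$ does not depend on
$t$, and $\E[D]=A_n/\rho$.

The virtual task that began in virtual slot $v-\delta$ completed by virtual
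slot $v-1$. Its request therefore starts at $t-D$ and completes no later than
tick $v-1$, which is before $t$.

\textit{Step 4: The real age.}
Let $I$ be the number of consecutive failed bursts just before the phase. The
age at the start of the phase is at most $R=\ell+\Pi I$. This also holds if no
burst has yet succeeded, because the first burst starts before time $\Pi$. Each
burst fails with probability at most $1/r$, and $\ell\le8rA_n\le\Pi/(8r^2)$.
Hence $\E[R]\le3\Pi/r$ and $\ell^2/\Pi\le A_n/r$.

Let $t$ be $s$ slots after the start of the phase, where $0\le s\le\Pi-\ell$.
We always have $\Delta_n(t)\le s+R$. If $D\le s$, the request in Step 3 was
issued in this phase. If it was also admitted, then $\Delta_n(t)\le D$.
Therefore
\[
\Delta_n(t)\le D+R\,\mathbf 1\{D>s\}
+(\Pi+R)\,\mathbf 1\{D\le s\text{ and that request was rejected}\}.
\]
By Steps 1 and 2,
\[
\E[\Delta_n(t)]\le\frac{A_n}\rho+\frac{3\Pi}r\,\Prob(D>s)+\frac{3\Pi}{r^4}.
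\]
During the following burst, the age exceeds its value at $s=\Pi-\ell$ by at
most $\ell$. Also, $\sum_s\Prob(D>s)\le\E[D]$ and
$\ell\,\Prob(D>\Pi-\ell)\le\E[D]$. The mean age over the whole period is thus
at most
\[
\frac{A_n}\rho+\frac{6A_n}{r\rho}+\frac{3\Pi}{r^4}+\frac{\ell^2}\Pi
\le\Big(1+\frac7r\Big)\frac{A_n}\rho+\frac{3\Pi_n}{r^4}.
\]
Summing over $n$ and using $\sum_n\Pi_n\le384r^3A$ completes the proof. \qed

\section{Proofs of Lemma~\ref{le:lad} and Proposition~\ref{pr:low}}\label{ap:low}

\subsection{A Counting Bound}
Fix a sample path, a set of $u$ users, and $\nu$ disjoint intervals of total
length $Y$. Let $X$ be the number of completed tasks of these users that lie
entirely inside one of the intervals. We claim that their total age over the
intervals is at least
\begin{equation}\label{eq:count}
\frac{(uY)^2}{2(X+u\nu)} .
\end{equation}
For each user, cut each interval just after each of these tasks of that user.
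This gives at most $X+u\nu$ pieces of total length $uY$. In the $i$-th slot of
a piece, the age is at least $i$. Indeed, it starts at $1$ or more, and it can
be reset within the piece only by a task generated before the interval began.
A piece of length $d$ therefore contributes at least $d^2/2$, and
\eqref{eq:count} follows from the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma~\ref{le:lad}}
Suppose that we have disjoint intervals of a common length $L$, covering a
fraction $\pi\ge h/H_i$ of $[0,T)$, with $\pi n_iL\ge4F$. Apply
\eqref{eq:count} to class $i$, whose total age is at most $FT$. This gives
\[
X\ge\frac{n_i^2\pi^2T}{2F}-\frac{n_i\pi T}L\ge\frac{n_i^2\pi^2T}{4F}.
\]
At least $X/r$ of these tasks ran on the same server. They are disjoint, they
lie inside the given intervals, and they cover a fraction at least
\[
\frac{n_i^2\tau_i\pi^2}{4rF}=\frac{\pi^2}h\ge\frac h{H_{i+1}} .
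\]

We apply this step for $i=i_0,\dots,k$, each time using the tasks just found as
the next intervals. For $i=0$, start from the single interval $[0,T)$. Here
$\pi=1=h/H_0$ and $\pi n_0L=rT\ge4F$. If $i_0=1$, start from $\mathcal I$,
which has $L=\tau_0$ and $\pi\ge1/h=h/H_1$. For every $i\ge1$, we have
$L=\tau_{i-1}$ and
\begin{equation}\label{eq:id}
n_i\tau_{i-1}=r\Lambda H_i ,
\end{equation}
so $\pi n_iL\ge r\Lambda h=4F$, as required. Each task found at the last step
is nested inside a task of every earlier class. \qed

\subsection{Proof of Proposition~\ref{pr:low}}
Consider a user with computing time $\tau$ that starts a task whenever its age
reaches an integer $\Pi\ge\tau$. In its stationary regime, it has period $\Pi$,
occupancy $\tau/\Pi$ and mean age $\tau+(\Pi-1)/2$. Our fluid solutions consist
of such users. Also, the class sizes at least double, so classes $0,\dots,k$
contain at most $2n_k$ users.

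\textit{(a)} Take the classes $0,\dots,r$. If each had total age at most $FT$
for some $T\ge\Lambda h$, Lemma~\ref{le:lad} would give $r+1$ simultaneous
tasks on $r$ servers. This is impossible on every sample path, so
$J^*\ge F=r\Lambda h/4$.

For the fluid bound, give class $i$ the period $2n_i\tau_i$. The total
occupancy is $(r+1)/2\le r$, and each class costs at most
$2n_i^2\tau_i=2r^2\Lambda$. Hence $V^*\le4r^3\Lambda$ and
$J^*/V^*\ge h/(16r^2)$.

\textit{(b)} Take the classes $1,\dots,k$ with $h=2r^6$, so that
$F=r^7\Lambda/2$. Add $r^3$ \emph{long} users with computing time $r\Lambda$.

Give class $i$ the period $kn_i\tau_i$. The ladder then has total occupancy $1$
and cost at most $2k^2r^2\Lambda\le2r^4\Lambda$. Give the long users the period
$\lceil r^4\Lambda/(r-1)\rceil$, so that their total occupancy is at most
$r-1$. This shows that
\[
V^*\le\frac{r^7\Lambda}{2(r-1)}+3r^4\Lambda .
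\]

Now fix a sample path, and let $T$ be a large multiple of $\Lambda$. Divide
$[0,T)$ into windows of length $\Lambda$. Call a window \emph{crowded} if more
than $r-k$ long tasks run throughout it. Suppose that every ladder class has
total age at most $FT$. Then less than a fraction $1/h$ of the windows are
crowded. Otherwise Lemma~\ref{le:lad} would place $k$ simultaneous ladder tasks
inside a crowded window.

On average, a window is therefore covered by at most $r-k+r/h\le r-k+1$ long
tasks. Each completed long task covers at least $r-1$ windows, so their number
satisfies
\[
X\le\frac{T(r-k+1)}{\Lambda(r-1)} .
\]
By \eqref{eq:count} for the interval $[0,T)$, the long users have total age at
least $r^6T^2/(2(X+r^3))$. In the remaining case, some ladder class has total
age above $FT$. Letting $T\to\infty$,
\[
J^*\ge\min\Big(F,\ \frac{r^6\Lambda(r-1)}{2(r-k+1)}\Big)
=\frac{r^6\Lambda(r-1)}{2(r-k+1)} .
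\]
Dividing by the bound on $V^*$ proves (b). \qed

\section{Proofs of Theorems~\ref{th:exp} and~\ref{th:thr}}\label{ap:main}
\textit{Theorem~\ref{th:exp}.} The upper bound follows from
Lemma~\ref{le:home} and Proposition~\ref{pr:back}, by taking the infimum over
fluid solutions.

For the lower bound, let $w=N^{1/(r2^r)}$ and
$h=\lfloor(N/(2r))^{1/(r2^r)}\rfloor$. Note that $(2r)^{1/(r2^r)}\le\sqrt2$. If
$h\ge2$, then $h\ge w/3$, and Proposition~\ref{pr:low}(a) gives
$\Gamma\ge w/(48r^2)$. Otherwise $w<3$, and the bound follows from
$\Gamma\ge1$. \qed

\textit{Theorem~\ref{th:thr}.} Proposition~\ref{pr:track} gives \eqref{eq:up}.
For $c>1$ we have $r\to\infty$, so \eqref{eq:up} yields
$\limsup\Gamma\le1/(1-1/c)$. Together with $\Gamma\ge1$, this settles the case
$c=\infty$.

For $1\le c<\infty$, fix $\eta\in(0,1)$ and let
$k=\lfloor(1-\eta)\log_2\log_2N\rfloor$. For large $N$ we have $1\le k\le r$.
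Moreover, $k2^k\log(2r^6)=(\log N)^{1-\eta+o(1)}$, so the system of
Proposition~\ref{pr:low}(b) has at most $N$ users. Hence
$\liminf\Gamma\ge c/(c-1+\eta)$, and we let $\eta\to0$.

For $c<1$, we have $r2^r\le(\log N)^{c+o(1)}$ and $r=O(\log\log N)$. The lower
bound of Theorem~\ref{th:exp} then tends to infinity. \qed

\section{Proof of Theorem~\ref{th:hard}}\label{ap:hard}
We use the following theorem of Feige and Kilian \cite{feige}, as derandomized
by Zuckerman \cite{zuck}. For every $\eta>0$, it is NP-hard to distinguish
$v$-vertex graphs with chromatic number $\chi\le v^\eta$ from those with
independence number $\alpha\le v^\eta$.

\textit{Construction.}
Fix a small $\eta>0$, and take such a graph with $v$ large. Put $d=2^r-1$ and
$h=\lfloor v^{(1-2\eta)/d}\rfloor$. Then
\[
\pi:=h/H_r=h^{-d}\ge v^{2\eta-1}.
\]
Each vertex is a server type and has its own ladder with classes
$0,\dots,r-1$. Each edge has $4n_r$ users, which have computing time $1$ on the
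two endpoints and never complete elsewhere. The number of users satisfies
$N\le4rv^2h^{r2^r}$. Take $\Lambda=2N^2H_r^{2r}$. For fixed $r$, all these
numbers are polynomial in $v$.

\textit{Case 1: $\chi\le v^\eta$.}
Fix a proper coloring. At each vertex, give every ladder class its own server
and serve the class in round-robin order. Divide time into frames of length
$\tau_{r-1}$, and label the frames cyclically with the $\chi$ colors. Class
$r-1$ of a vertex is served only in the frames of that vertex's color. Each
class then costs at most $2\chi r^2\Lambda$.

Serve the edge users in one global round robin, one user per slot. This is
possible because at least one endpoint of each edge differs in color from the
current frame, and that endpoint has a free server. These users cost at most
$N^2\le\Lambda$ in total. Hence
\[
J^*\le3r^3v^{1+\eta}\Lambda .
\]

\textit{Case 2: $\alpha\le v^\eta$.}
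Let $T\ge\Lambda h$ be a multiple of $w=\tau_{r-1}/2$. Suppose that some sample
path has total age below $vFT/2$ on $[0,T)$. Then at least $v/2$ vertices have
a ladder whose total age is at most $FT$.

Divide $[0,T)$ into windows of length $w$. Call a vertex \emph{full} in a
window if its ladder occupies all its $r$ servers throughout the window. A task
of class $r-1$ has length $2w$, so it contains a window. By Lemma~\ref{le:lad}
with $i_0=0$ and $k=r-1$, each of the $v/2$ vertices is full in at least a
fraction $\pi/2$ of the windows. The average number of full vertices per window
is therefore at least $v\pi/4$.

Any $s$ vertices span at least $s-\alpha$ edges, because deleting one endpoint
of each spanned edge leaves an independent set. For large $v$ we have
$v\pi\ge v^{2\eta}\ge8\alpha$. So, on average, at least $v\pi/8$ edges per
window have two full endpoints. A user of such an edge completes no task in the
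window and accumulates age at least $w^2/2$ there. By \eqref{eq:id}, the total
age is at least
\[
\frac Tw\cdot\frac{v\pi}8\cdot4n_r\cdot\frac{w^2}2
=\frac{Tv\pi\,n_r\tau_{r-1}}8=\frac{Tvr\Lambda h}8=\frac{vFT}2 ,
\]
which is a contradiction. Hence $J^*\ge vr\Lambda h/8$.

\textit{The gap.}
The ratio between the bounds in the two cases is $h/(24r^2v^\eta)$. We have
$v\le(2h)^{d/(1-2\eta)}$. For fixed $r$, this ratio is therefore
$\Omega(h^{1-\eta d/(1-2\eta)})$, while $N=O(h^{r2^r+2d/(1-2\eta)})$. As
$\eta\to0$, the quotient of these two exponents tends to
\[
\frac1{r2^r+2d}=\frac1{(r+2)2^r-2}.
\]
For small enough $\eta$ and large $v$, an approximation within the stated
factor would thus distinguish the two cases. \qed

\end{document}
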